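# Optimal Accuracy Schedules for Inexact Projections in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decentralized methods project onto the consensus subspace with an inner averaging routine, in which a relative error $e^{-a}$ costs about $a$ communication steps. For smooth strongly convex problems this gives a total cost of order $\ell^2$, where $\ell$ is the logarithm of the inverse target accuracy. Gradient tracking lowers the cost to order $\ell$, but it relies on a routine that preserves the average exactly. We determine what is possible when the routine promises only a small error. For $n$ nodes, with errors measured at the worst node, the optimal deterministic cost is
$$\ell\log_2\min\{\ell,\ln n\}+O(\ell).$$
The leading term does not depend on the condition number. It is attained by an accelerated projected gradient method whose inner accuracies follow the ruler sequence $1,2,1,4,1,2,1,8,\dots$ On large networks, every constant or monotone schedule costs $\Omega(\ell^2)$. In the Frobenius norm, the leading term is determined up to a factor of two, and exactly for span methods on large networks.

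## 1 Introduction

A standard way to decentralize a first-order method is to run several gossip steps after each gradient step [10, 5]. Rogozin and Gasnikov [16] view this inner loop as an inexact projection onto the consensus subspace. Their method works on time-varying networks, permits non-convex summands, and depends on the condition number $\kappa$ of the sum. It makes $O(\kappa\log(1/\varepsilon))$ projections, each taking $O(\log(1/\varepsilon))$ communication steps. The accelerated version [17] replaces $\kappa$ with $\sqrt\kappa$ and keeps the squared logarithm. Similar trade-offs arise for general inexact proximal methods [18], and the accuracy schedules of given outer methods have been optimized in [12, 19].

Methods that carry a correction term need only one logarithm. Examples are DIGing [14], the optimal method of [11], and Mudag [21], whose rate on static networks depends on the global condition number. Lower bounds in terms of global constants appear in [20]. These methods all exploit a conservation law: communication does not change the sum of the local vectors.

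The projection step of Algorithm 2 in [16] lists two separate requirements. The error must be small, and it must be orthogonal to the consensus subspace. The second requirement is the conservation law. Algorithm 3 of the same paper states only the first, and the authors suggest trying other projection routines. This raises the question of **how much the orthogonality requirement is worth**. Some routines do not satisfy it, for example averaging that discards late nodes, or the protocol of [9] for time-varying row-stochastic networks.

We show that it is worth an iterated logarithm. Without it, the optimal cost on large networks is of order $\log(1/\varepsilon)\log\log(1/\varepsilon)$. To our knowledge, neither an $o(\log^2(1/\varepsilon))$ upper bound nor a superlogarithmic lower bound was known for such projections. Our lower bound covers all deterministic methods, with arbitrary memory, nonlinear messages of any length, and adaptively chosen accuracies.

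Several tools are borrowed. Gradient differences at nested scales are used for variance reduction in [22], and along a binary tree in [3]. Splitting a quadratic chain between nodes goes back to [2], and our resisting oracle follows the pattern described in [7]. We replace the chain with a tree that forces the schedule to dominate every composition of an integer. That combinatorial problem is known from universal layered permutations [4, 1], and Lemma C.1 adapts the recursion of [1]. Recovering a sum from residues is an idea used in [13, 6], and the lattice construction is due to Rogers [15].

Section 2 explains the idea and Section 3 fixes the model. The method appears in Section 4 and the lower bounds in Section 5. The longer proofs are in the appendices.

## 2 Approximating the Projected Gradient without Conservation

Node $i$ holds a function $f_i$, and the nodes jointly solve
$$f(x)=\frac1n\sum_{i=1}^n f_i(x)\longrightarrow\min_{x\in\mathbb R^d}.$$
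For $X=[x_1,\dots,x_n]$, write $\nabla F(X)=[\nabla f_1(x_1),\dots,\nabla f_n(x_n)]$. Let $K$ be the subspace of matrices with equal columns. The projection onto $K$ is $PX=[\bar x,\dots,\bar x]$, where $\bar x=\frac1n\sum_i x_i$. We denote the minimizer by $x^*$ and put $X^*=[x^*,\dots,x^*]$.

Suppose that the query points $Y_k$ approach $X^*$ like $e^{-\rho k}$. At step $k$ the method needs $PG_k$, where $G_k=\nabla F(Y_k)$, up to an error of order $e^{-\rho k}$.

Projecting $G_k$ directly takes about $\rho k$ digits of relative precision, because the local gradients need not vanish at the solution. Gradient tracking projects the small increments $G_k-G_{k-1}$ instead. However, an error with a component in $K$ then stays in the running sum forever, so every increment must be projected to the final accuracy. Both approaches have quadratic total cost.

We take differences over all dyadic time scales. A difference over $h$ steps is used during the next $h$ steps and then discarded, together with its error. It therefore needs only about $2\rho h$ digits. Among $N$ steps there are about $N/(2h)$ such differences, so each of the $\log_2N$ scales costs about $\rho N$.

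## 3 Preliminaries

### 3.1 Norms and Function Class

Let $|\cdot|$ be the Euclidean norm. The symbol $\|X\|$ denotes either the *maximum norm* $\max_i|x_i|$ or the *normalized Frobenius norm* $(\frac1n\sum_i|x_i|^2)^{1/2}$. A statement that names neither holds for both. In both cases
$$\|PX\|=|\bar x|\le\|X\|,\qquad \|X-PX\|\le2\|X-Z\|\quad\text{for } Z\in K.\tag{1}$$

**Assumption 3.1.** The nodes know $n\ge2$ and constants $0<\mu\le L\le M$, $R>0$, $\zeta\ge0$ with the following properties.

1. The function $f$ is $\mu$-strongly convex and $L$-smooth.
2. Each $\nabla f_i$ is $M$-Lipschitz. Convexity of $f_i$ is not required.
3. We have $|x^*|\le R$ and $\|\nabla F(0)-P\nabla F(0)\|\le\zeta$.

The goal is to find $X$ with $\|X-X^*\|\le\varepsilon$, where $0<\varepsilon<R$. Put $\kappa=L/\mu$ and $\ell=\ln(R/\varepsilon)$.

### 3.2 Projection Oracle

**Definition 3.2.** For $a\ge1$, the call $\mathrm{Avg}_a(Y)$ takes column $y_i$ from node $i$ and returns column $x_i$ to that node. The output may be any matrix $X$ with
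$$\|X-PY\|\le e^{-a}\,\|Y-PY\|.\tag{2}$$
The *cost* of the call is $a$.

If doubly stochastic gossip contracts disagreement by a factor $\delta$ every $B$ steps, as in [16], then $B\lceil a/\ln(1/\delta)\rceil$ steps implement the oracle. This implementation also satisfies $PX=PY$. The following two need not.

*Averaging with a deadline.* Discard a fraction $\nu$ of the nodes and return the average of the others to everyone. The error equals $-\frac1{(1-\nu)n}\sum_{i\text{ discarded}}(y_i-\bar y)$. By Hölder's inequality,
$$\|X-PY\|\le\frac{\nu^c}{1-\nu}\|Y-PY\|,\tag{3}$$
where $c=1$ for the maximum norm and $c=\frac12$ for the Frobenius norm. If the fraction of late nodes decays exponentially in time, the cost models the waiting time.

*Approximate weights.* In the protocol of [9], node $i$ obtains $\sum_jw_{ij}y_j$ together with its weights $w_{ij}$, which tend to $1/n$ geometrically. After the node adds $(1-\sum_jw_{ij})y_i$, its error is $\sum_j(w_{ij}-\frac1n)(y_j-y_i)$. This satisfies (2) once the weights are close enough to $1/n$.

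### 3.3 Methods

A method runs in rounds. In round $t$, each node may query the value and gradient of its own function at finitely many points. Node 1 announces $a_t$, and the nodes call $\mathrm{Avg}_{a_t}$ on vectors of their choice. Instead of announcing $a_t$, node 1 may announce the end of the run, and then each node outputs a point. There is no other communication. The cost of the run is $\sum_ta_t$.

In a *deterministic method*, each action of a node is an arbitrary function of its index and everything it has seen. The submitted vectors may have any common length. The method has *budget* $q$ if it is limited to $q$ rounds and $q$ queries per node.

In a *span method*, each query point, submitted vector and output of a node lies in the span of the gradients and oracle answers that this node has received. The coefficients are unrestricted.

## 4 Projected Gradient Method with a Ruler Schedule

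### 4.1 Finding a Small Projection

We first give a subroutine for networks of moderate size. It projects a matrix whose average is known to be small, even when its columns are large. Fix a lattice $\Gamma\subset\mathbb R^d$ with minimum distance at least $1$ and covering radius at most $2$ (Lemma A.1). Rounding to $\Gamma$ is a local operation, and we make no claim about its running time.

**Algorithm 1.** $\mathrm{Mod}_a(G,\Delta)$

1. Node $i$ forms $y_i$ by subtracting from $g_i$ a nearest point of $4n\Delta\,\Gamma$.
2. The nodes compute $X=\mathrm{Avg}_a(Y)$.
3. Node $i$ subtracts from $x_i$ a nearest point of $4\Delta\,\Gamma$ and returns the result.

**Proposition 4.1.** *If $|\bar g|\le\Delta$ and $a\ge\ln(32n^2)$, then*
$$\|\mathrm{Mod}_a(G,\Delta)-PG\|\le16n\Delta e^{-a}.$$

*Proof.* We have $|y_i|\le8n\Delta$, so (1) and (2) give $\|X-PY\|\le16n\Delta e^{-a}$. In either norm it follows that $|x_i-\bar y|\le16n^{3/2}\Delta e^{-a}<\Delta$.

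The point $\bar y-\bar g$ belongs to $4\Delta\Gamma$, and its distance from $x_i$ is less than $2\Delta$. It is therefore the unique nearest lattice point. Hence node $i$ returns $\bar g+(x_i-\bar y)$. ∎

### 4.2 Inexact Accelerated Projected Gradient Descent

For $k\ge1$, let $h(k)$ be the largest power of two dividing $k$. Set
$$\theta=\kappa^{-1/2},\qquad \rho=\frac\theta4,\qquad b=\ln\frac{1700M^2}{\mu L},$$
$$N=\left\lceil\frac1\rho\ln\frac{2\sqrt\kappa R}{\varepsilon}\right\rceil,\qquad R_k=\sqrt{2\kappa}\,R\,e^{-\rho k}.$$

**Algorithm 2.** Start with $X_{-1}=X_0=0$. For $k=0,\dots,N-1$:

1. Set $Y_k=X_k+\frac{1-\theta}{1+\theta}(X_k-X_{k-1})$ and $G_k=\nabla F(Y_k)$.
2. If $k$ is a root, compute $S_k$ as specified below. Otherwise, with $h=h(k)$, set
$$S_k=S_{k-h}+\mathrm{Avg}_{\,b+2\rho h+\ln h}(G_k-G_{k-h}).$$
3. Set $X_{k+1}=\mathrm{Avg}_3(Y_k-S_k/L)$.

In **Variant I**, the only root is $0$, and
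$$S_0=\mathrm{Avg}_{\,b+\rho N+\ln(1+\zeta/(MR))}(G_0).$$

In **Variant II**, let $Q$ be the power of two with $\ln n\le\rho Q<2\ln n$. The roots are the multiples of $Q$, and at a root
$$S_k=\mathrm{Mod}_{\,b+\rho Q+\ln(32n^2)}(G_k,\,2MR_k).$$

Each node computes $N$ gradients. It stores $O(\log N)$ vectors, since it needs only the pairs $(G_u,S_u)$ for which $u$ is obtained from $k$ by setting trailing binary digits to zero. Variant I is a span method.

**Theorem 4.2.** *Under Assumption 3.1, both variants give $\|X_N-X^*\|\le\varepsilon$ for all oracle answers satisfying (2).*

See Appendix A for the proof.

### 4.3 Overall Complexity

Put $\Lambda=\rho N$, so that $\ell\le\Lambda\le\ell+\ln(3\sqrt\kappa)$.

**Theorem 4.3.** *The cost of Variant I is at most*
$$\Lambda\log_2\Lambda+4(b+5)\sqrt\kappa\,\Lambda+\ln\Big(1+\frac{\zeta}{MR}\Big).$$
*The cost of Variant II is at most*
$$\Lambda\log_2\ln n+4(b+7)\sqrt\kappa\,\Lambda+16\ln n.$$

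The proof is in Appendix B.

**Remark 4.4.** The middle terms have order $\sqrt\kappa\log(2M/\mu)\,\Lambda$. Up to the network factor, this is the form of the bound for Mudag [21], which does use conservation. Thus the iterated logarithm is additive and is not multiplied by $\sqrt\kappa$.

If the oracle also guarantees $PX=PY$, ordinary gradient tracking removes the first term and the cost is $O(\ell)$. We verify this known fact in our notation at the end of Appendix A.

## 5 Lower Bounds

**Theorem 5.1.** *Let $L\ge3\mu$, and suppose that*
$$H:=\Big\lfloor\log_2\min\Big\{\sqrt n,\frac R{4\varepsilon}\Big\}\Big\rfloor\ge32.$$
*Consider a method that reaches accuracy $\varepsilon$ on all problems satisfying Assumption 3.1, for all oracle answers satisfying (2). Assume one of the following.*

* *(a) The method is deterministic with budget $q$, and $d\ge R/\varepsilon+n(q+1)$. Put $c=1$ for the maximum norm and $c=\frac12$ for the Frobenius norm.*
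* *(b) The method is a span method, the norm is the Frobenius norm, and $d\ge nR/\varepsilon$. Put $c=1$.*

*Then there is a run, on quadratic functions $f_i$ that are $\mu$-strongly convex and $3\mu$-smooth, in which*
$$\sum_ta_t\ge c\,\ln\frac R{4\varepsilon}\cdot\log_2\frac H{32}.\tag{4}$$
*If, in addition, $n\ge(R/\varepsilon)^2$ and the sequence $(a_t)$ in this run is monotone, then*
$$\sum_ta_t\ge\frac c{45}\ln^2\frac R{4\varepsilon}.\tag{5}$$

The proof is in Appendix C. In case (a), the oracle is simply averaging with a deadline, for a fixed ordering of the nodes by speed.

**Corollary 5.2.** *Fix $3\mu\le L\le M$ and $\zeta/(MR)$. For $n\ge3$ and $\ell\ge2$, let*
$$\Psi=\ell\log_2\min\{\ell,\ln n\}.$$
*Among methods that work in every dimension, with a budget independent of $d$, the optimal worst-case cost is as follows. The implied constants do not depend on $n$ or $\ell$.*

| Norm | Methods | Optimal cost |
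|---|---|---|
| maximum | deterministic | $\Psi+O(\ell)$ |
| Frobenius | deterministic | between $\Psi/2-O(\ell)$ and $\Psi+O(\ell)$ |
| Frobenius, $n\ge R/\varepsilon$ | span | $\ell\log_2\ell+O(\ell)$ |

*Proof.* For the upper bounds, use Variant I if $\ell\le\ln n$ and Variant II otherwise.

For the lower bounds, if $H\ge32$ then $\log_2H=\log_2\min\{\ell,\ln n\}+O(1)$, and (4) applies. If $H<32$, then $\Psi=O(\ell)$ and there is nothing to prove. ∎

**Remark 5.3.** By (5), tuning a fixed number of inner iterations, or increasing that number over time, cannot remove the squared logarithm under guarantee (2) alone. This holds whatever the outer method is. The schedule has to oscillate.

## 6 Conclusions and Future Work

On large networks, a projection routine that preserves the average permits a total cost of order $\ell$. A routine that is only accurate requires order $\ell\log\ell$, and order $\ell^2$ if its accuracy is scheduled monotonically.

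The numerical constants are not optimized, so the comparison of leading terms is asymptotic. We do not close the factor of two for general deterministic methods in the Frobenius norm, and we do not determine the best dependence of the $O(\ell)$ term on $M/\mu$. The lower bounds do not cover randomized methods outside the span class or oracles with unbiased errors. It would also be interesting to know whether the resemblance between our dyadic scheme and that of online multiplication [8] extends to the lower bounds.

## A Proof of Theorem 4.2

**Lemma A.1** (after [15]). *There is a lattice in $\mathbb R^d$ with minimum distance at least $1$ and covering radius at most $2$.*

*Proof.* Start with $\Gamma=\mathbb Z^d$. If some $v\in\frac12\Gamma$ is at distance at least $1$ from $\Gamma$, replace $\Gamma$ with the lattice $\Gamma\cup(v+\Gamma)$. The minimum distance stays at least $1$ and the density doubles, so the process stops.

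For the final lattice, every point of $2^{-j-1}\Gamma$ is within $2^{-j}$ of $2^{-j}\Gamma$. Hence every point of the dense set $\bigcup_{j\ge0}2^{-j}\Gamma$ is within $2$ of $\Gamma$. ∎

The next lemma is the standard potential estimate for Nesterov's method, with a perturbation. Define
$$\Phi(x,z)=\Big(\tfrac2\mu\big(f(x)-f(x^*)\big)+|z-x^*|^2\Big)^{1/2}.$$

**Lemma A.2.** *Let $y=\frac{x+\theta z}{1+\theta}$, $x^+=y-\frac1L\nabla f(y)+\xi$ and $z^+=x+\frac1\theta(x^+-x)$. Then*
$$\Phi(x^+,z^+)\le e^{-\theta/2}\,\Phi(x,z)+\sqrt2\,|\xi|/\theta.$$

*Proof.* First let $\xi=0$. Put $g=\nabla f(y)$ and $v=(1-\theta)z+\theta y$. From $y-x=\theta(z-y)$ we obtain
$$z^+=v-\tfrac\theta\mu g,\qquad \theta(x^*-v)=\theta(x^*-y)+(1-\theta)(x-y).$$
Since $f(x^+)\le f(y)-|g|^2/(2L)$,
$$\begin{aligned}
f(x^+)+\tfrac\mu2|z^+-x^*|^2&\le f(y)+\theta\langle g,x^*-v\rangle+\tfrac\mu2|v-x^*|^2\\
&\le\theta\big[f(y)+\langle g,x^*-y\rangle+\tfrac\mu2|y-x^*|^2\big]\\
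&\quad+(1-\theta)\big[f(y)+\langle g,x-y\rangle+\tfrac\mu2|z-x^*|^2\big]\\
&\le\theta f(x^*)+(1-\theta)\big[f(x)+\tfrac\mu2|z-x^*|^2\big].
\end{aligned}$$
Thus $\Phi^2$ is multiplied by at most $1-\theta\le e^{-\theta}$.

For general $\xi$, put $\psi=\sqrt{2(f-f(x^*))/\mu}$. Smoothness and the inequality $|\nabla f|^2\le2L(f-f(x^*))$ give $\psi(u+\xi)\le\psi(u)+|\xi|/\theta$ for every $u$. The point $z^+$ moves by $\xi/\theta$. The triangle inequality in $\mathbb R^2$ finishes the proof. ∎

*Proof of Theorem 4.2.* Put $\sigma=\mu/(50M)$ and $\tau=Me^{-b}$, so that $17\tau=\sigma L/2$. Let $\bar x_k$ and $\bar y_k$ be the column averages of $X_k$ and $Y_k$, and set
$$z_k=\bar x_{k-1}+(\bar x_k-\bar x_{k-1})/\theta.$$
Then $\bar y_k=(\bar x_k+\theta z_k)/(1+\theta)$. We prove by induction that
$$\Phi(\bar x_k,z_k)\le R_k,\qquad\|X_k-PX_k\|\le\sigma R_k.\tag{6}$$
For $k=0$ this follows from $\Phi(0,0)^2\le(\kappa+1)R^2$.

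Assume (6) up to index $k$. For $j\le k$, both $\bar x_j$ and $z_j$ are within $R_j$ of $x^*$, and hence so is $\bar y_j$. Since $\rho\le\frac14$,
$$\|Y_j-PY_j\|\le2\sigma R_j+\sigma R_{j-1}\le4\sigma R_j,\qquad\|Y_j-X^*\|\le2R_j.\tag{7}$$

**1. Error at the root.** Let $k_0$ be the last root not exceeding $k$. We claim that $\|S_{k_0}-PG_{k_0}\|\le\tau R_k$.

In Variant I, the error is at most $MRe^{-b-\rho N}\le\tau R_k$.

In Variant II, (7) and $P\nabla F(X^*)=0$ give $\|PG_{k_0}\|\le2MR_{k_0}$. Proposition 4.1 then bounds the error by $\tau R_{k_0+Q}\le\tau R_k$.

**2. Error of $S_k$.** Starting at $k$, apply the map $u\mapsto u-h(u)$ until $k_0$ is reached. Each application deletes the lowest nonzero binary digit. The visited indices $u>k_0$ therefore have distinct values $h=h(u)$, and each satisfies $k<u+h$.

By (7), $\|G_u-G_{u-h}\|\le4MR_{u-h}$. By (1) and (2), the call in step 2 at index $u$ has error at most
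$$8MR_{u-h}\,\frac{e^{-b-2\rho h}}h=\frac{8\tau R_{u+h}}h\le\frac{8\tau R_k}h.$$
The exact projections of the differences telescope, and $\sum1/h\le2$. Therefore
$$\|S_k-PG_k\|\le17\tau R_k=\tfrac12\sigma LR_k.\tag{8}$$

**3. Disagreement.** Put $Z=Y_k-S_k/L$. By (1), (7) and (8), $\|Z-PZ\|\le5\sigma R_k$. As $5e^{-3}<\frac14$, we get
$$\|X_{k+1}-PZ\|\le\tfrac14\sigma R_k,\qquad\|X_{k+1}-PX_{k+1}\|\le\tfrac12\sigma R_k\le\sigma R_{k+1}.$$

**4. Progress of the average.** By (7), the column average of $G_k$ differs from $\nabla f(\bar y_k)$ by at most $4M\sigma R_k$. Thus $\bar x_{k+1}=\bar y_k-\nabla f(\bar y_k)/L+\xi$, where
$$|\xi|\le\Big(\frac14+\frac12+\frac{4M}L\Big)\sigma R_k\le\frac{\theta^2}{10}R_k.$$
Lemma A.2 gives $\Phi(\bar x_{k+1},z_{k+1})\le(e^{-2\rho}+\sqrt2\,\theta/10)R_k$. This is at most $R_{k+1}$, because
$$e^{-\rho}-e^{-2\rho}\ge\rho e^{-1/2}>0.15\,\theta>\sqrt2\,\theta/10.$$

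This completes the induction, and $\|X_N-X^*\|\le(1+\sigma)R_N\le\varepsilon$. ∎

*The claim in Remark 4.4.* Suppose that the oracle preserves averages. Take
$$S_0=\mathrm{Avg}_{b+\ln(1+\zeta/(MR))}(G_0),\qquad S_k=\mathrm{Avg}_b(S_{k-1}+G_k-G_{k-1}).$$
Then $PS_k=PG_k$ and $\|S_0-PG_0\|\le\tau R_0$. Inductively,
$$\|S_k-PG_k\|\le e^{-b}(17\tau+8M)R_{k-1}\le17\tau R_k.$$
So (8) holds, and parts 3 and 4 apply unchanged. The cost is $(b+3)N+\ln(1+\zeta/(MR))$.

## B Proof of Theorem 4.3

Charge $b+3$ to each iteration. It remains to bound the excess over this amount.

We have $h(k)=1+\sum_{j\ge1,\ 2^j\mid k}2^{j-1}$, and at most $N/2^j$ indices $1\le k<N$ are divisible by $2^j$. Hence, for any $U\ge1$,
$$\sum_{1\le k<N,\ h(k)\le U}h(k)\le N+\frac N2\log_2U,\qquad\sum_{1\le k<N}\ln h(k)\le N\ln2.$$
If all non-roots satisfy $h(k)\le U$, their total excess is therefore at most
$$2\Lambda+\Lambda\log_2U+N\ln2\le\Lambda\log_2(\rho U)+1.7N.\tag{9}$$
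Here we used $\Lambda\le N/4$, and $\rho\log_2(1/\rho)\le\frac12$ for $\rho\le\frac14$.

In Variant I, take $U=N$. The root has excess $\Lambda+\ln(1+\zeta/(MR))$. The total cost is at most
$$\Lambda\log_2\Lambda+(b+5)N+\ln(1+\zeta/(MR)).$$

In Variant II, take $U=Q$, so that $\log_2(\rho U)\le1+\log_2\ln n$. There are at most $N/Q+1$ roots. Each has excess at most $8\rho Q$, since $\ln(32n^2)\le7\ln n$. Together they contribute at most $8\Lambda+16\ln n$. The total cost is at most
$$\Lambda\log_2\ln n+(b+7)N+16\ln n.$$

Substituting $N=4\sqrt\kappa\,\Lambda$ gives both bounds. ∎

## C Proof of Theorem 5.1

Put $V=\log_2(R/(4\varepsilon))$, so that $V\ge H$.

A *word* is a finite sequence of letters from $\{8,\dots,H\}$. Its *weight* is the sum of its letters. Let $\mathcal W$ be the set of words of weight at most $V$, including the empty word $\varnothing$. Counting compositions gives $|\mathcal W|\le2^V$. The *children* of $w$ are the words $wm\in\mathcal W$, where $m$ is a letter.

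A sequence $\alpha_1,\dots,\alpha_T\ge0$ *carries* the word $(m_1,\dots,m_r)$ if there are indices $t_1<\dots<t_r$ with $m_j\le\alpha_{t_j}+7$ for all $j$. Let $D_t$ be the set of words in $\mathcal W$ carried by $\alpha_1,\dots,\alpha_t$. These sets are closed under taking prefixes, and
$$D_0=\{\varnothing\},\qquad D_t=D_{t-1}\cup\{wm\in\mathcal W:\ w\in D_{t-1},\ m\le\alpha_t+7\}.\tag{10}$$

**Lemma C.1.** *If $D_T=\mathcal W$, then $\sum_t\alpha_t\ge V\log_2(H/32)$.*

*Proof.* We use the following observation.

(∗) If $u$ is not carried by the terms before position $t$, and $v$ is not carried by the terms after it, then $uv$ is not carried by the whole sequence.

Indeed, the last letter of $u$ would have to use a position at least $t$, leaving only later positions for $v$.

Let $\varphi(W)=W\log_2(W/16)$. This function is convex, and it is increasing on $[8,\infty)$.

First consider any sequence whose terms are all less than $H-7$. Let $W$ be the least weight of a word that it does not carry. We show by induction on its length that
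$$\sum_t\alpha_t\ge\varphi(W)+8.\tag{11}$$
For the empty sequence, $W=8$ and both sides vanish.

Otherwise let $\alpha_t$ be a largest term. The one-letter word $\lfloor\alpha_t\rfloor+8\le H$ is not carried, so $\alpha_t\ge W-8$. If $W\le16$, then (11) follows, because convexity gives $\varphi(W)+8\le W-8$ on $[8,16]$.

If $W>16$, let $W'$ and $W''$ be the corresponding least weights for the parts before and after position $t$. By (∗), $W'+W''\ge W$. By induction and convexity, the sum of all terms is at least
$$(W-8)+\varphi(W')+\varphi(W'')+16\ge W+8+2\varphi(W/2)=\varphi(W)+8.$$

Now take the sequence in the lemma. Suppose that $J-1$ of its terms are at least $H-7$. They separate $J$ possibly empty pieces, to which (11) applies with weights $W_1,\dots,W_J$. By (∗), some word of weight $W=\sum_jW_j$ is not carried, so $W>V$. With $\lambda=JH/W$,
$$\begin{aligned}
\sum_t\alpha_t&\ge(J-1)(H-7)+\sum_j\big(\varphi(W_j)+8\big)\\
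&\ge(J-1)H+J\varphi(W/J)\\
&=W(\lambda-\log_2\lambda)+W\log_2(H/16)-H.
\end{aligned}$$
The claim follows from $\lambda\ge\log_2\lambda$ and $H\le V<W$. ∎

*Proof of Theorem 5.1.* For a run with calls $a_1,\dots,a_T$, put $\alpha_t=a_t/(c\ln2)$. We construct a run in which success forces $D_T=\mathcal W$.

**1. The functions.** Take orthonormal vectors $p_w,s_w$ for $w\in\mathcal W$. Write $u\circ v=uv^\top+vu^\top$, and define
$$f_i(x)=\mu\Big(|x|^2-\tfrac12\langle x,A_ix\rangle-R\langle p_\varnothing,x\rangle\Big).$$
At least half of the nodes, including node 1, will be *ordinary*, with $A_i=\sum_wp_w\circ s_w$. The other matrices are specified in parts 2 and 3. In both cases they have the following properties.

* Every $A_i$ is symmetric, with operator norm at most $1$.
* The average $\bar A=\frac1n\sum_iA_i$ has nonnegative entries in an orthonormal basis that contains all $p_w$ and $s_w$.
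* For every child $wm$,
$$\tfrac14\langle p_w,\bar As_w\rangle\langle s_w,\bar Ap_{wm}\rangle\ge2^{-m}.\tag{12}$$

The Hessians $\mu(2I-A_i)$ have spectrum in $[\mu,3\mu]$, and all gradients at $0$ coincide. The minimizer is
$$x^*=\frac R2\sum_{j\ge0}(\bar A/2)^jp_\varnothing,$$
so $|x^*|\le R$ and Assumption 3.1 holds.

All contributions to $\langle x^*,p_w\rangle$ are nonnegative. Keeping only the path through the prefixes of $w$ and using (12), we get
$$\langle x^*,p_w\rangle\ge\tfrac R2\,2^{-V}=2\varepsilon\qquad(w\in\mathcal W).$$

We will ensure that the outputs of the ordinary nodes are orthogonal to $p_w$ for every $w\in\mathcal W\setminus D_T$. If such a word exists, then $\|X-X^*\|\ge\sqrt2\,\varepsilon$, and the method fails.

**2. Case (a).** For $8\le m\le H$, let $\lfloor2^{4-m}n\rfloor$ nodes have *type* $m$, with
$$A_i=\sum_{w:\ wm\in\mathcal W}s_w\circ p_{wm}.$$
All other nodes are ordinary. Each $A_i$ is the adjacency matrix of a matching, so its norm is at most $1$. Type $m$ makes up at least a fraction $2^{3-m}$ of the nodes, and the ordinary nodes make up at least $\frac78$. This gives (12).

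In round $t$, the oracle discards all types $m>\alpha_t+7$ and returns the average over the remaining nodes. The discarded fraction satisfies $\nu\le\min\{\frac18,2^{-\alpha_t-2}\}$. Hence $\nu^c/(1-\nu)\le e^{-a_t}$. By (3), the answer is admissible whatever the discarded nodes submit.

We choose the vectors $p_w,s_w$ while simulating the method. Each new vector is chosen orthogonal to all vectors fixed earlier and to all query points simulated so far. The assumed dimension leaves room for this, even with the outputs counted as query points. First fix $p_\varnothing$. Then simulate round $t$ in the following order.

1. Fix the remaining vectors $s_w$ with $w\in D_{t-1}$. Simulate the ordinary nodes, starting with node 1. This determines $a_t$, and therefore $D_t$.
2. Fix the remaining vectors $p_w$ with $w\in D_t$. Simulate each node of type $m\le\alpha_t+7$ through all its postponed rounds, up to its submission in round $t$.
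3. Compute the oracle answer.

Postponing the simulation of a discarded node is legitimate, because that node affects no answer until it is next included.

We must check that each simulated query can be answered from the vectors already fixed. Consider a term $u\circ v$ in the matrix of the querying node. We claim that either both of $u,v$ are fixed or neither is.

* For an ordinary node in step 1, each of $p_w$ and $s_w$ is fixed exactly when $w\in D_{t-1}$.
* For a node of type $m\le\alpha_t+7$ in step 2, $s_w$ is fixed exactly when $w\in D_{t-1}$, and $p_{wm}$ is fixed exactly when $wm\in D_t$. These conditions are equivalent by (10) and prefix closure.

If neither vector is fixed, both will be orthogonal to the query point. The term then contributes nothing to the value or the gradient, so the simulated answer is correct for the final function.

When the method stops after $T$ calls, perform step 1 once more to obtain the outputs of the ordinary nodes. Treat these as query points, and then fix all remaining vectors. The outputs are orthogonal to $p_w$ for all $w\notin D_T$, as required.

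**3. Case (b).** Let $\lceil n/2\rceil$ nodes be ordinary. For each other node $i$ and each $w\in\mathcal W$, take a further orthonormal vector $r_{w,i}$, and set
$$u_{w,i}=\tfrac12r_{w,i}+\sum_{m:\ wm\in\mathcal W}2^{5-m}p_{wm},\qquad A_i=\sum_ws_w\circ u_{w,i}.$$
For fixed $i$, the vectors $s_w,u_{w,i}$ are pairwise orthogonal and have length at most $1$. Hence $A_i$ has norm at most $1$. The left side of (12) is at least $\frac14\cdot\frac12\cdot\frac13\cdot2^{5-m}\ge2^{-m}$.

Let $E_t$ be the span of the following vectors:

* $p_w$ and $s_w$ for $w\in D_t$;
* $r_{w,i}$ for those $w\in D_t$ whose children all belong to $D_t$.

In round $t$, the oracle returns to every node the orthogonal projection of $\bar y$ onto $E_t$.

Before call $t$, the span available to an ordinary node lies in $E_{t-1}$. The span available to any other node $i$ lies in
$$E_{t-1}+\operatorname{span}\{u_{w,i}:\ w\in D_{t-1}\}.$$
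This follows by induction. These spaces increase with $t$ and contain $p_\varnothing$ and all previous oracle answers. Each is also invariant under the matrix of its node. For a non-ordinary node, this is because prefix closure makes $s_w$ and $u_{w,i}$ orthogonal to its space whenever $w\notin D_{t-1}$. In particular, the ordinary nodes output points of $E_T$, which gives the required orthogonality.

It remains to verify (2). Let $\mathcal O$ be the set of words in $D_{t-1}$ with a child outside $D_t$. We can write
$$y_i=v_i+\sum_{w\in\mathcal O}\gamma_{w,i}u_{w,i},\qquad v_i\in E_t,$$
where the sum is absent for ordinary nodes.

If $\alpha_t\ge H-7$, then $\mathcal O$ is empty and the answer is exact. Otherwise $e^{-2a_t}=4^{-\alpha_t}\ge4^7/n$, because $4^H\le n$. Put $C^2=\frac1n\sum_{w\in\mathcal O}\sum_i\gamma_{w,i}^2$.

For $w\in\mathcal O$, only node $i$ has a component along $r_{w,i}$, and this component equals $\gamma_{w,i}/2$. Therefore
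$$\|Y-PY\|^2\ge\tfrac14\big(1-\tfrac1n\big)C^2\ge\tfrac18C^2.$$

The part of $\bar y$ orthogonal to $E_t$ has components only along these vectors $r_{w,i}$ and along vectors $p_{wm}$ with $w\in\mathcal O$ and $m>\alpha_t+7$. By the Cauchy–Schwarz inequality, $\sum_w(\frac1n\sum_i\gamma_{w,i})^2\le C^2$. Hence
$$\|X-PY\|^2\le C^2\Big(\frac1{4n}+\sum_{m>\alpha_t+7}4^{5-m}\Big)\le C^2e^{-2a_t}\Big(4^{-8}+\frac1{12}\Big)\le\tfrac18C^2e^{-2a_t}.$$
So the answer is admissible.

**4. The cost.** In both cases, success forces $D_T=\mathcal W$. Multiplying the bound of Lemma C.1 by $c\ln2$ gives (4).

For (5), the condition $n\ge(R/\varepsilon)^2$ gives $H=\lfloor V\rfloor$. Consider the word consisting of the letter $\lfloor V/2\rfloor$ followed by $\lfloor V/16\rfloor$ letters $8$. This word and its reversal belong to $\mathcal W$, so both are carried. Use the first if the schedule is nondecreasing, and the second if it is nonincreasing. In either case, at least $V/16$ terms satisfy $\alpha_t\ge V/2-8\ge V/4$. Thus
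$$\sum_ta_t\ge c\ln2\cdot\frac{V^2}{64}\ge\frac c{45}\ln^2\frac R{4\varepsilon}.\qquad∎$$
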